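# On pairs of convex problems that are dual with a positive gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a proper lower semicontinuous convex function is minimized over a closed convex set in $\mathbb R^n$, that a proper upper semicontinuous concave function is maximized over a closed convex set in $\mathbb R^m$, and that the first optimal value exceeds the second. We show that these are the min–max and max–min problems of one real valued convex–concave function if and only if neither solution set is the sum of a nonempty bounded set and a linear subspace. The function can then be chosen real analytic. This is an exact converse of a strong duality theorem of Shapiro, with both problems prescribed in advance. We prove a corresponding result, with a locally Lipschitz function, for problems posed on a whole separable Banach space and for problems with bounded level sets in a reflexive space.

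*Keywords:* Minimax problems; Semi-infinite programming; Duality gap; Conic duality; Weak local compactness

## 1. Introduction

Consider a pair of optimization problems

$$
(P)\quad \operatorname*{Min}_{x\in X}\ \phi(x),\qquad\qquad (D)\quad \operatorname*{Max}_{\omega\in\Omega}\ \eta(\omega),
$$

where $X$ and $\Omega$ are nonempty closed convex subsets of real Banach spaces $E$ and $\Sigma$. We write val and Sol for optimal values and (possibly empty) sets of optimal solutions. We say that $h:E\times\Sigma\to\mathbb R$ *links* $(P)$ and $(D)$ if $h$ is continuous, convex in $x$, concave in $\omega$, and

$$
\phi(x)=\sup_{\omega\in\Omega}h(x,\omega),\quad x\in X,\qquad\quad
\eta(\omega)=\inf_{x\in X}h(x,\omega),\quad \omega\in\Omega. \tag{1.1}
$$

In that case $(P)$ amounts to the semi-infinite program of minimizing $z$ subject to $x\in X$ and $h(x,\omega)\le z$, $\omega\in\Omega$, and we have $\operatorname{val}(P)\ge\operatorname{val}(D)$. Shapiro [10, Proposition 3.6] showed, for $E=\mathbb R^n$, that equality holds if

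$$
\operatorname{Sol}(P)=A+\mathcal L, \tag{1.2}
$$

with $A$ nonempty and bounded and $\mathcal L$ a linear subspace. If $\Sigma=\mathbb R^m$, the same condition on $\operatorname{Sol}(D)$ is also sufficient.

In this article we ask whether any other information about the two problems could exclude a gap. In finite dimensions the answer is negative. Any closed convex problem and any closed concave problem that both violate (1.2), and have finite values with $\operatorname{val}(P)>\operatorname{val}(D)$, are linked by a real analytic function (Proposition 3.1). They need not be related in any other way. For two classes of infinite-dimensional problems we find the condition that replaces (1.2) (Proposition 4.3). It follows, for example, that minimization of $1+\|x\|^2$ and maximization of $-\|\omega\|^2$ over $\ell_2$ are linked.

Sufficient conditions akin to (1.2) appear in [8, Section 37] and [2], and in infinite dimensions in [5]. Examples of gaps have been studied in detail for particular classes of problems (see, e.g., [7,11]). The closest converse results we know are those of Ernst and Volle [3]. They characterize the objective functions, and the feasible sets, for which a convex program has no gap whatever the remaining data. We are not aware of an earlier result in which the dual problem is prescribed as well.

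## 2. Strong duality

We extend $\phi$ by $+\infty$ outside $X$ and $\eta$ by $-\infty$ outside $\Omega$. The following is our standing assumption.

**Assumption (A)** The functions $\phi$ and $-\eta$ are proper, convex and lower semicontinuous, and $v_+:=\operatorname{val}(P)$ and $v_-:=\operatorname{val}(D)$ are finite.

Every linked pair with finite optimal values satisfies (A). Conditions stated for $(P)$ are applied to $(D)$ by viewing it as minimization of $-\eta$ over $\Omega$. A set is *weakly locally compact* if it is locally compact in the relative weak topology.

**Condition (C)** Representation (1.2) holds with $A$ nonempty and bounded and $\mathcal L$ a closed linear subspace, and the image of $X$ in $E/\mathcal L$ is weakly locally compact.

For $E=\mathbb R^n$ this is just (1.2).

We use the minimax theorem of [4] in the following form. If $B$ is compact and convex, $W$ is convex, and $k:B\times W\to\mathbb R$ is continuous and convex in the first variable and concave in the second, then $\min_B\sup_W k=\sup_W\min_B k$.

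The next result is of a known type (cf. [5,10]). We include its proof for completeness.

**PROPOSITION 2.1** *If $(P)$ and $(D)$ are linked and one of them satisfies* (C), *then $v_+=v_-$.*

*Proof* By symmetry and translation, assume that $(P)$ satisfies (C) and $0\in\operatorname{Sol}(P)$. Then $\mathcal L\subset X$, and $h(\cdot,\omega)\le v_+$ on $\mathcal L$ for $\omega\in\Omega$. By convexity, closedness and continuity, $X$ and these functions are invariant under translations by $\mathcal L$. Passing to $E/\mathcal L$, we may assume that $\mathcal L=\{0\}$.

There is a seminorm $q=\max_{i\le r}|f_i|$, with $f_i\in E^*$, such that $X\cap\{q\le1\}$ is weakly compact. Choose $t\ge1$ such that $q<t$ on $\operatorname{Sol}(P)$. The closed convex set $Q:=X\cap\{q\le t\}$ lies in $t(X\cap\{q\le 1\})$, and hence is weakly compact.

Let $\tau<v_+$. The weakly open sets $\{h(\cdot,\omega)>\tau\}$, $\omega\in\Omega$, cover $Q$, and the sets $\{h(\cdot,\omega)>v_+\}$ cover $Q\cap\{q=t\}$. Thus there are $\omega_1,\dots,\omega_k\in\Omega$ such that $H:=\max_i h(\cdot,\omega_i)$ exceeds $\tau$ on $Q$ and exceeds $v_+$ on $Q\cap\{q=t\}$. Since $H(0)\le v_+$, convexity gives $H>v_+$ on $X\setminus Q$. Therefore $H>\tau$ on $X$.

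By the minimax theorem, some convex combination $\sum_i\beta_ih(\cdot,\omega_i)$ is at least $\tau$ on $X$. Concavity gives $\eta(\sum_i\beta_i\omega_i)\ge\tau$. Letting $\tau\uparrow v_+$ completes the proof. ■

## 3. Duality gaps in finite dimensions

In this section $E=\mathbb R^n$ and $\Sigma=\mathbb R^m$. Consider the recession cone

$$
R:=\{d:\ \phi(x+td)\le\phi(x)\ \text{for all } x\in\mathbb R^n,\ t\ge0\}.
$$

If $R$ is a subspace, the restriction of $\phi$ to $R^\perp$ has no direction of recession. Its minimizers then form a nonempty bounded set [8, Theorem 27.2], so (1.2) holds. Consequently,

$$
\text{if (1.2) fails, then there is } d\in R \text{ with } -d\notin R. \tag{3.1}
$$

**PROPOSITION 3.1** *Suppose that* (A) *holds and $v_+>v_-$. Then the following are equivalent:*

1. *$(P)$ and $(D)$ are linked;*
2. *they are linked by a function that is real analytic on $\mathbb R^n\times\mathbb R^m$;*
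3. *neither $\operatorname{Sol}(P)$ nor $\operatorname{Sol}(D)$ is the sum of a nonempty bounded set and a linear subspace.*

We shall specify $h(x,\cdot)$ through its affine majorants, which will be subject to countably many linear inequalities. These inequalities are merged into one by an exponential sum, a smoothing device that goes back to Minkowski [6].

*Proof* Clearly (2) implies (1), and (1) implies (3) by Proposition 2.1. Assume (3). It suffices to construct a real analytic convex–concave $h$ such that, for all $x\in\mathbb R^n$ and $\omega\in\mathbb R^m$,

$$
\eta(\omega)\le h(x,\omega)\le\phi(x),\qquad
\sup_{\operatorname{dom}\eta}h(x,\cdot)=\phi(x),\qquad
\inf_{\operatorname{dom}\phi}h(\cdot,\omega)=\eta(\omega). \tag{3.2}
$$

*Step 1: affine minorants and majorants.* The function $\phi$ is invariant under the subspace $R\cap(-R)$. Restrict it to the orthogonal complement of this subspace, and do the same for $\eta$. A solution of (3.2) for the restrictions, composed with the orthogonal projections, solves (3.2) for the original functions.

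We may therefore assume that neither function is finite and constant on a line [8, Theorem 8.7]. By (3.1), there remain nonzero vectors $d$ and $e$ such that

$$
\phi(x+td)\le\phi(x),\qquad \eta(\omega+te)\ge\eta(\omega)\qquad\text{for all } x,\ \omega \text{ and } t\ge0 .
$$

Let $M$ be the convex set of affine functions $a\le\phi$. Let $\mathcal B$ be the space of affine functions on $\mathbb R^m$, and put $N:=\{b\in\mathcal B:b\ge\eta\}$. We identify numbers with constant functions.

Being bounded below, $\phi$ and $-\eta$ are not finite and affine on any line. Hence the domains of their conjugates have interior points [8, Corollary 13.4.2], and so do $M$ and $N$. By the Fenchel–Moreau theorem,

$$
\phi=\sup_{a\in\operatorname{int}M}a,\qquad \eta=\inf_{b\in\operatorname{int}N}b. \tag{3.3}
$$

Every $a\in M$ has nonpositive slope along $d$. Therefore every $a\in\operatorname{int}M$ has negative slope along $d$. It also satisfies $a<\phi$ everywhere. Similarly, every $b\in\operatorname{int}N$ has positive slope along $e$.

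By a *cut* we mean an affine function on $\mathbb R^n\times\mathcal B$ of the form

$$
c(x,b)=a(x)-b(w),\qquad a\in\operatorname{int}M,\quad w\in\mathbb R^m .
$$

Put

$$
O:=\mathbb R^n\times\operatorname{int}N,\qquad
Z:=\mathbb R^n\times\{b\in\mathcal B\setminus\operatorname{int}N:\ b\text{ is not constant}\}.
$$

Choose increasing nonempty compact convex sets $O_k=V_k\times B_k\subset O$ such that every compact subset of $O$ lies in one of them. The set $Z$ is the intersection of a closed set and an open set, so it is a union of compact sets $Z_k$, $k\ge1$.

*Step 2: for every $k$ and $(\bar x,\bar b)\in Z$, some cut is positive at $(\bar x,\bar b)$ and nonpositive on $O_k$.* Let $B:=\operatorname{conv}(B_k\cup\{v_+\})$. We claim that

$$
\bar b(w)<\min_{b\in B}b(w)\quad\text{for some } w\in\mathbb R^m. \tag{3.4}
$$

Otherwise the minimax theorem gives an element of $B$ lying below $\bar b$ everywhere. A nonnegative affine function is constant, so

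$$
\bar b=\theta b'+(1-\theta)v_++r,\qquad b'\in B_k,\quad \theta\in[0,1],\quad r\ge0 .
$$

Since $\bar b$ is not constant, $\theta>0$. As $b'\in\operatorname{int}N$ and $v_+\in N$, we obtain $\bar b\in\operatorname{int}N$, a contradiction.

Take $\gamma$ strictly between the two sides of (3.4). Then $\gamma<v_+$, so the constant $\gamma$ belongs to $M$. If $a\in\operatorname{int}M$ is close enough to $\gamma$, its values on $V_k\cup\{\bar x\}$ also lie strictly between the two sides of (3.4). The cut $a(x)-b(w)$ is as required.

*Step 3: selection of cuts.* Let $(a_k)$ be a dense sequence in $\operatorname{int}M$. By (3.3),

$$
\limsup_{k\to\infty}a_k(x)=\phi(x),\qquad x\in\mathbb R^n. \tag{3.5}
$$

Enumerate $\mathbb Z^m$ as $(w_k)$ and fix $\omega_0\in\operatorname{dom}\eta$. At stage $k$ we select finitely many cuts, all nonpositive on $O_k$, and assign to each a positive number, called its tolerance.

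(a) Select $a_k(x)-b(\omega_k)$, with tolerance $1/k$, where $\omega_k:=\omega_0+t_ke\in\operatorname{dom}\eta$. This cut is nonpositive on $O_k$ for large $t_k$, because the slopes along $e$ of the elements of $B_k$ have a positive minimum.

(b) Select $a_1(x)-r_k-b(w_k)$, with tolerance $1$, where $r_k\ge0$ is sufficiently large.

(c) Using Step 2 and compactness, select finitely many cuts whose maximum exceeds some $\delta>0$ throughout $Z_k$. Give them tolerance $\delta$.

List the selected cuts, stage by stage, as $c_1,c_2,\dots$, with tolerances $\delta_1,\delta_2,\dots$. Define

$$
\Theta(x,b):=\sum_{j=1}^\infty 2^{-j}\,2^{\,j c_j(x,b)/\delta_j}\in(0,+\infty].
$$

This function is convex and lower semicontinuous. Moreover,

$$
c_j(x,b)<0\ \text{ for all } j\quad\Longrightarrow\quad\Theta(x,b)<1, \tag{3.6}
$$

$$
\Theta(x,b)\le1\quad\Longrightarrow\quad c_j(x,b)\le\delta_j\ \text{ for all } j. \tag{3.7}
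$$

On a closed ball in $O$, all but finitely many $c_j$ are nonpositive. At complex arguments with real part in that ball, the corresponding terms have modulus at most $2^{-j}$. The series thus converges uniformly on a complex neighborhood of each point of $O$. Hence $\Theta$ is finite and real analytic on $O$, and can be differentiated there term by term.

Dominated convergence gives, for $(x,b)\in O$,

$$
\Theta(x,b+t)\to0\quad\text{and}\quad\Theta(x+td,b)\to0\qquad\text{as } t\to+\infty. \tag{3.8}
$$

Now define

$$
h(x,\omega):=\inf\{b(\omega):\ b\in\mathcal B,\ \Theta(x,b)\le1\}. \tag{3.9}
$$

*Step 4: the infimum in (3.9) is attained in $\operatorname{int}N$.* Fix $(x,\omega)$. The feasible set is closed, and it is nonempty by (3.8). By (b) and (3.7), $b(w)$ is bounded below on this set for each $w\in\mathbb Z^m$. Placing $\omega$ in the interior of a simplex with integer vertices shows that the level sets of problem (3.9) are bounded. Hence it has a minimizer $b^*$.

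Suppose that $b^*$ is a constant $\gamma$. By (a) and (3.7), $\gamma\ge a_k(x)-1/k$ for all $k$, so $\gamma\ge\phi(x)$ by (3.5). All cuts are then negative at $(x,\gamma)$, and (3.6) gives $\Theta(x,\gamma)<1$. Since $v_-\in N$ and $v_-<v_+$, there is $b_0\in\operatorname{int}N$ with $b_0(\omega)<v_+\le\gamma$. As $\Theta(x,b_0)$ is finite, $(1-t)\gamma+tb_0$ is feasible for small $t>0$. Its value at $\omega$ is less than $\gamma$, a contradiction.

Thus $b^*$ is not constant. By (c) and (3.7), $(x,b^*)\notin Z$. Therefore $b^*\in\operatorname{int}N$.

*Step 5: $h$ is convex–concave and analytic.* By Step 4, $h$ is real valued. It is concave in $\omega$ as an infimum of affine functions, and convex in $x$ because $\{\Theta\le1\}$ is convex.

In the coordinates $b(\omega)=\langle b,(\omega,1)\rangle$, the objective of (3.9) is a nonzero linear function, so the constraint is active at $b^*$. The derivative of $\Theta(x,\cdot)$ in the direction of the constant function $1$ is negative. Hence $b^*$, together with some $\mu>0$, solves

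$$
(\omega,1)+\mu\nabla_b\Theta(x,b)=0,\qquad \Theta(x,b)=1. \tag{3.10}
$$

The Hessian $\nabla^2_{bb}\Theta$ is positive definite. Indeed, it is a sum of nonnegative quadratic forms which, by (b), include a positive multiple of $b\mapsto b(w)^2$ for every $w\in\mathbb Z^m$. Since $\nabla_b\Theta\neq0$, the Jacobian

$$
\begin{pmatrix}\mu\nabla^2_{bb}\Theta&\nabla_b\Theta\\ \nabla_b\Theta^{\mathsf T}&0\end{pmatrix}
$$

of (3.10) with respect to $(b,\mu)$ is nonsingular. By the analytic implicit function theorem, (3.10) has a solution depending analytically on $(x,\omega)$ near the given point, with $b\in\operatorname{int}N$ and $\mu>0$. By convexity this solution is optimal in (3.9). Thus $h$ is real analytic.

*Step 6: verification of (3.2).* Since $b^*\in N$, we have $h(x,\omega)\ge\eta(\omega)$. If $\phi(x)$ is finite, the constant $\phi(x)$ is feasible in (3.9) by (3.6), so $h(x,\omega)\le\phi(x)$.

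By (a) and (3.7), $h(x,\omega_k)\ge a_k(x)-1/k$. Together with (3.5), this proves the first equality in (3.2).

Finally, let $x_0\in\operatorname{dom}\phi$ and $b\in\operatorname{int}N$. The points $x_0+td$, $t\ge0$, belong to $\operatorname{dom}\phi$, and (3.8) gives $h(x_0+td,\omega)\le b(\omega)$ for large $t$. Together with (3.3), this proves the second equality. ■

Consider now any condition on $(X,\phi,\Omega,\eta)$ that guarantees strong duality for linked pairs and is unaffected by adding a constant to $\phi$. By Proposition 3.1, under (A) it must imply that one of the two solution sets has the form (1.2). This remains so if only analytic $h$ are admitted. In contrast, a feasible ordinary program given by finitely many analytic convex functions on $\mathbb R^n$ never has a gap [9].

Pairs with *equal* values need not be linked. Let $X=\mathbb R^2$ and $\Omega=\mathbb R$, and let $\phi$ and $-\eta$ be the indicator functions of the origin. If $h$ linked them, then for $x\ne0$ the concave function $h(x,\cdot)$ would be unbounded above, hence strictly monotone. The sign of $h(x,1)-h(x,0)$ would be constant on the connected set $\mathbb R^2\setminus\{0\}$. This would make $\eta$ monotone, which it is not.

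Condition (1.2) also gives strong duality for cone constrained problems [10, Proposition 3.5]. Our construction transfers to that setting.

**PROPOSITION 3.2** *Suppose that* (A) *holds, $v_+>v_-$, and neither solution set has the form* (1.2). *Then there is a closed convex cone $K\subset\mathbb R^n\times\mathbb R^m\times\mathbb R^2$ such that the problem*

$$
\operatorname*{Min}_{x,t}\ t\quad\text{subject to}\quad (x,0,t,1)\in K
$$

*has feasible set $\{(x,t):\phi(x)\le t\}$, and its Lagrangian dual is maximization of $s$ over $\{(\omega,s):s\le\eta(\omega)\}$.*

*Proof* Take $h$ as in (3.2) and put $F(x,u):=\sup_{\omega\in\mathbb R^m}\{h(x,\omega)+\langle\omega,u\rangle\}$. Then $F$ is proper, closed and convex, and $F(\cdot,0)=\phi$. Let $K$ be the closed convex cone generated by $\operatorname{epi}F\times\{1\}$. Its slice with last coordinate $1$ is $\operatorname{epi}F\times\{1\}$, which gives the primal feasible set.

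For a multiplier $(y,\omega,r,s)$ in the polar cone of $K$, the Lagrangian is $t+\langle y,x\rangle+rt+s$. Its infimum is finite only if $y=0$ and $r=-1$, and then equals $s$. The vector $(0,\omega,-1,s)$ lies in the polar cone iff

$$
s\le\inf_{x,u}\{F(x,u)-\langle\omega,u\rangle\}=\inf_{x\in\mathbb R^n} h(x,\omega)=\eta(\omega),
$$

where the first equality follows from the Fenchel–Moreau theorem. ■

## 4. Duality gaps in Banach spaces

In infinite dimensions there may be no direction of recession to follow. We use instead the following property. It says that $(P)$ can be written with countably many constraints in such a way that every finite subproblem is unbounded.

**Condition (U)** There are Lipschitz convex functions $a_i:E\to\mathbb R$, $i\ge1$, such that

$$
\sup_i a_i=\phi\ \text{ on } X,\qquad\quad \inf_{x\in X}\max_{i\le k}a_i(x)=-\infty\ \text{ for every } k. \tag{4.1}
$$

**PROPOSITION 4.1** *Suppose that* (A) *holds, $v_+\ge v_-$, and both problems satisfy* (U). *Then they are linked by a function that is Lipschitz on bounded sets.*

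*Proof* Let $(a_i)$ satisfy (4.1). Let $(b_i)$ be Lipschitz concave functions with $\inf_i b_i=\eta$ on $\Omega$ and $\sup_\Omega\min_{i\le k}b_i=+\infty$ for every $k$.

A *lower pair* $(W,a)$ consists of a set $W\subset\Sigma$ and a convex function $a$ on $E$. An *upper pair* $(V,b)$ consists of a set $V\subset E$ and a concave function $b$ on $\Sigma$. Call them *compatible* if $a(x)\le b(\omega)$ for all $x\in V$ and $\omega\in W$.

We use a back-and-forth construction. Let $B_E$ and $B_\Sigma$ be the closed unit balls. At stage $k=1,2,\dots$ we add, in this order, the lower pairs

$$
(\{\omega_k\},\,a_k),\qquad (kB_\Sigma,\ a_1-r_k),
$$

and the upper pairs

$$
(\{x_k\},\,b_k),\qquad (kB_E,\ b_1+s_k).
$$

Here $\omega_k\in\Omega$, $r_k\ge0$, $x_k\in X$ and $s_k\ge0$ are chosen so that each new pair is compatible with the finitely many earlier pairs of the opposite kind.

Such choices exist because all the sets are bounded and all the functions are Lipschitz. For $\omega_k$, we only need finitely many of the numbers $b_i(\omega_k)$ to be sufficiently large. For $x_k$, we need finitely many of the numbers $a_i(x_k)$ to be sufficiently negative. Both are possible by (U). The constants $r_k$ and $s_k$ need only be large.

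Finally, add the lower pairs $(\{\omega\},\eta(\omega))$, $\omega\in\operatorname{dom}\eta$, and the upper pairs $(\{x\},\phi(x))$, $x\in\operatorname{dom}\phi$, whose functions are constants. Since $a_i\le\phi$, $b_i\ge\eta$ and $v_-\le v_+$, every selected lower pair is compatible with every selected upper pair.

Define

$$
h(x,\omega):=\sup\sum_j\beta_j\,a^j(x),
$$

where the supremum is over all finite convex combinations $\omega=\sum_j\beta_j\omega^j$ with $\omega^j\in W^j$ and $(W^j,a^j)$ a selected lower pair. For each selected lower pair $(W,a)$ we have $h(\cdot,\omega)\ge a$ whenever $\omega\in W$. For each selected upper pair $(V,b)$ and $x\in V$,

$$
\sum_j\beta_ja^j(x)\le\sum_j\beta_jb(\omega^j)\le b(\omega),
$$

so $h(x,\cdot)\le b$. In particular,

$$
a_1(x)-r_k\le h(x,\omega)\le b_1(\omega)+s_k\qquad\text{on } kB_E\times kB_\Sigma .
$$

Thus $h$ is bounded on bounded sets. It is convex in $x$ as a supremum of convex functions. It is concave in $\omega$ because representations of two points can be mixed. Hence it is Lipschitz on bounded sets.

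The pairs with constant functions give $\eta(\omega)\le h(x,\omega)\le\phi(x)$. Since also $h(\cdot,\omega_k)\ge a_k$ and $h(x_k,\cdot)\le b_k$ for all $k$, (1.1) follows. ■

We next show that failure of (C) implies (U) for three types of problems.

- *Type I:* $E$ is finite-dimensional. Here (C) is (1.2).
- *Type II:* $E$ is separable and $X=E$. Here (C) says that (1.2) holds with $\mathcal L$ closed and of finite codimension.
- *Type III:* $E$ is reflexive and the level sets of $\phi$ are bounded. Here $\operatorname{Sol}(P)$ is nonempty and bounded, and (C) says that $X$ is weakly locally compact.

**PROPOSITION 4.2** *Suppose that* (A) *holds, $(P)$ is of type I, II or III, and* (C) *fails. Then* (U) *holds.*

*Proof* For types I and II, the Fenchel–Moreau theorem and the Lindelöf property of $(E\times\mathbb R)\setminus\operatorname{epi}\phi$ give continuous affine functions $m_i$ with $\sup_i m_i=\phi$. We arrange that each of them occurs infinitely often in the sequence.

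*Type I.* Take $d$ as in (3.1). All affine minorants of $\phi$ have nonpositive slope along $d$. Some minorant $m$ has negative slope, since otherwise $-d\in R$. The functions $a_i:=(1-1/i)m_i+m/i$ have supremum $\phi$. For $x_0\in\operatorname{dom}\phi$, they all tend to $-\infty$ along the ray $x_0+td$, which lies in $X$.

*Type II.* Suppose first that the slopes of the continuous affine minorants of $\phi$ span a finite-dimensional space. Then $\phi=\phi_0\circ T$, with $T:E\to\mathbb R^r$ a continuous linear surjection and $\phi_0$ proper, closed and convex. The minimizers of $\phi_0$ cannot have the form (1.2), since (C) would follow. Apply the type I case to $\phi_0$ on $\mathbb R^r$ and compose with $T$.

Otherwise, choose inductively a continuous affine minorant $m_i'$ whose slope is outside the span of the slopes of $a_1,\dots,a_{i-1},m_i$. Put $a_i:=(1-\varepsilon_i)m_i+\varepsilon_im_i'$, with $\varepsilon_i\in(0,1)$ so small that $a_i-m_i$ has norm at most $1/i$ in $E^*\times\mathbb R$. Then $\sup_i a_i=\phi$. The slopes of the $a_i$ are linearly independent, so $(a_1,\dots,a_k)$ maps $E$ onto $\mathbb R^k$. This proves (4.1).

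*Type III.* After a translation, $0\in X$ has no weakly compact neighborhood in $X$. By reflexivity, every weak neighborhood of $0$ meets $X$ in an unbounded set.

We follow Mazur's construction of basic sequences (see [1, Section 1.5]). Take $\varepsilon_k\in(0,1/3)$ with $\prod_k(1-3\varepsilon_k)\ge1/2$. Given $x_1,\dots,x_{k-1}$, choose finitely many functionals $f$ of norm one such that $\max_f f(u)\ge(1-\varepsilon_k)\|u\|$ for $u$ in their span. Then choose $x_k\in X$ with $\|x_k\|\ge k$ and $|f(x_k)|\le\varepsilon_k$ for these $f$. For such $u$ and every $\lambda\in\mathbb R$,

$$
\|u+\lambda x_k\|\ge(1-3\varepsilon_k)\|u\|.
$$

This follows from the triangle inequality if $\|\lambda x_k\|\ge2\|u\|$, and by applying the functionals $f$ otherwise.

Let $E_i$ be the closed span of $\{x_k:k\ge i\}$. Then $\|u-z\|\ge\|u\|/2$ for $u\in\operatorname{span}\{x_k:k<i\}$ and $z\in E_i$. Any $z\in\bigcap_iE_i$ is a limit of finite linear combinations $u$ of the $x_k$, so $\bigcap_iE_i=\{0\}$.

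Since $\phi$ is convex and bounded below, with bounded level sets, $\phi(z)\ge2\alpha\|z\|-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$. By the uniform boundedness principle there is $y\in E^*$ with $\|y\|\le\alpha$ and $\inf_k\langle y,x_k\rangle=-\infty$. Define

$$
a_i(x):=\inf_{z\in X}\Big\{\phi(z)+\tfrac1i\langle y,x-z\rangle+i\operatorname{dist}(x-z,E_i)\Big\}. \tag{4.2}
$$

These functions are finite, convex and Lipschitz, and $a_i\le\phi$. For $k\ge i$ we have $a_i(x_k)=a_i(0)+\langle y,x_k\rangle/i$, which gives the second part of (4.1).

Suppose that $\sup_ia_i(x)<t<\phi(x)$ for some $x\in X$. Choose $z_i$ making the expression in (4.2) less than $t$. The growth estimate shows that $(z_i)$ is bounded and that $\operatorname{dist}(x-z_i,E_i)\to0$. A subsequence converges weakly to some $z$, and $x-z\in\bigcap_iE_i$, so $z=x$. Weak lower semicontinuity now gives $\phi(x)\le t$, a contradiction. ■

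Propositions 2.1, 4.1 and 4.2 yield the following result.

**PROPOSITION 4.3** *Suppose that* (A) *holds, $v_+>v_-$, and each of $(P)$ and $(D)$ is of type I, II or III, not necessarily the same. Then they are linked iff neither satisfies* (C). *In that case the linking function can be chosen Lipschitz on bounded sets.*

In particular, $\phi(x)=1+\|x\|^2$ and $\eta(\omega)=-\|\omega\|^2$ are linked when $X$ and $\Omega$ are any two infinite-dimensional Hilbert spaces. The same is true when $X=\Omega$ is the nonnegative cone of $L_2[0,1]$. This cone is not weakly locally compact, since normalized indicator functions of shrinking intervals tend weakly to zero. Thus finite dimensionality cannot be dropped from [10, Proposition 3.6], even if $\phi$ and $-\eta$ are both strongly convex.

Let us remark that some restriction on the problems is needed in Proposition 4.3. If $X=-X$ and $\phi$ is constant on $X$, then any linking function satisfies

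$$
h(x,\omega)\ge2h(0,\omega)-h(-x,\omega)\ge 2h(0,\omega)-v_+\qquad\text{on } X\times\Omega,
$$

and hence $v_-=v_+$. Yet (C) fails when $X$ is the unit ball of $c_0$. We do not have a characterization covering all closed convex sets in all Banach spaces.
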